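# Identifiability under Mechanism Diversity through a Disjoint Open Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *profile* of a latent factor records how strongly a generator responds to that factor under each condition. Fu et al. showed that distinct profiles, together with two geometric assumptions, determine the factors from unpaired conditional laws, up to permutation and scalar diffeomorphisms. We give a simpler proof with the same hypotheses and conclusion. Wherever a learned coordinate responds to a true factor, it must have that factor's profile. The regions where it responds to different factors are therefore disjoint. They are also open and cover a connected domain, so only one is nonempty. This observation replaces the original proof's quadratic identity, its extension by continuity, and its construction of a permutation at every point.

## 1 Introduction

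Why should a learned coordinate follow one true factor rather than a mixture of several? Fu et al. [1, Theorem 1] answer this question for generators $\mathbf x=g_u(\mathbf z)$ whose Jacobian columns are rescaled by an observed condition $u$. They call the underlying principle *Generating Mechanism Diversity* (GMD).

Their proof, the only one we know of, has two parts. The first shows that two observationally equivalent models are related by a single change of latent coordinates. The second shows that the Jacobian of this map is a scaled permutation matrix at every point, and then that the permutation does not vary. We keep the idea of the first part. In the second, we study one learned coordinate on the whole domain at once.

This note makes three contributions. ***(i) Proof.*** We prove the full theorem from the chain rule, connectedness, and elementary facts about embeddings (Theorem 1; the complete proof is in Appendix C.1). ***(ii) Comparison.*** We specify which steps of the original argument remain and which disappear (Section 3.2). ***(iii) Extension.*** The same argument identifies blocks of factors when only some profiles are distinct (Proposition 1).

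## 2 Background and Related Work

**From equal laws to equal factors.** Identifiability proofs in nonlinear ICA typically construct a diffeomorphism between two latent spaces and then constrain its derivatives. Three existing ideas bear on that program here.

**(1) Matching by tangent spaces.** Pairing the points at which two surfaces have parallel tangent planes is the classical Peterson correspondence [2]. Parametrizations with parallel coordinate tangents are known as Combescure transforms of one another; see [3]. Using tangent spaces to align unpaired conditional laws is the idea of Fu et al. [1], and our first step is their argument.

**(2) Separation by profiles.** Non-proportional diagonal profiles give uniqueness in joint diagonalization [4]. Related conditions identify dependent sources that are rescaled across domains [5], and Gaussian factors with distinct variance responses [6]. Smith [6] also identifies blocks when responses coincide, as Proposition 1 does in the present setting. The profile relation in our second step is equivalent to Equation (4) of [1]. We derive it directly.

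**(3) From local to global.** A common route shows that products of Jacobian entries vanish, which leaves one nonzero entry in each row and column [7]. A further argument turns this pointwise structure into a global componentwise form. General results of this kind are given by Schell and Oberhauser [8, Appendix A.6], Lachapelle et al. [9, Theorem 2], and Matthes et al. [10, Theorem 1]. Fu et al. follow the same route. We also rely on connectedness, but apply it directly to the sets where the partial derivatives of one scalar function are nonzero. None of these results is invoked in our proof.

## 3 Why Does Each Coordinate Follow One Factor?

Section 3.1 states the theorem and sketches the proof. Section 3.2 compares it with the original, and Section 3.3 treats partial diversity.

### 3.1 Identifiability through a Disjoint Open Cover

Let $\mathcal U=\{0,\dots,m\}$ label the conditions, with $0$ as the reference. The true and learned latent domains are $\mathcal Z=\prod_{i=1}^d I_i$ and $\widehat{\mathcal Z}=\prod_{j=1}^d\widehat I_j$, where each factor is a nonempty open interval.

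**Assumption 1 (Shared directions).** There are nonzero scalars $a_i(\mathbf z,u)$, with $a_i(\mathbf z,0)=1$, such that

$$\partial_i g_u(\mathbf z)=a_i(\mathbf z,u)\,\partial_i g_0(\mathbf z)\qquad\text{for all } i,\ \mathbf z,\ u.$$

The *profile* of factor $i$ is $\mathbf a_i(\mathbf z)=(a_i(\mathbf z,u))_{u\in\mathcal U}$.

**Assumption 2 (Diverse profiles).** For all $\mathbf z$ in a dense subset of $\mathcal Z$, the vectors $\mathbf a_i(\mathbf z)$ and $\mathbf a_k(\mathbf z)$ are linearly independent whenever $i\ne k$.

Together, these are the Sufficient GMD assumption of [1].

**Theorem 1 (Identifiability under GMD; Fu et al. [1]).** *Let $p$ and $\hat p$ be positive $C^1$ probability densities on $\mathcal Z$ and $\widehat{\mathcal Z}$. For $u\in\mathcal U$, let $g_u:\mathcal Z\to\mathbb R^n$ and $\hat g_u:\widehat{\mathcal Z}\to\mathbb R^n$ be proper $C^2$ embeddings, where $n>d$. Assume that:*

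- *both families satisfy Assumption 1, and $g$ satisfies Assumption 2;*
- *the map $\Gamma(\mathbf z)=\operatorname{span}\{\partial_1g_0(\mathbf z),\dots,\partial_dg_0(\mathbf z)\}$ is injective;*
- *$(g_u)_\#p=(\hat g_u)_\#\hat p$ for all $u$.*

*Then $H=\hat g_u^{-1}\circ g_u$ does not depend on $u$, it satisfies $H_\#p=\hat p$, and*

$$H_j(\mathbf z)=h_j(z_{\pi(j)}),\qquad j=1,\dots,d,$$

*for a permutation $\pi$ and $C^2$ diffeomorphisms $h_j:I_{\pi(j)}\to\widehat I_j$.*

**Scope of the assumptions.** This is the full statement in [1, Appendix B.1]. Latent coordinates may be dependent, the gains $a_i$ may vary with all of $\mathbf z$, and profiles may coincide outside the dense set. Diversity and injectivity of the tangent-space map are assumed only for the true model.

**Proof sketch.** Matching tangent spaces gives one map $H$ with $g_u=\hat g_u\circ H$ for all $u$. By the chain rule, learned coordinate $j$ has the profile of factor $i$ wherever $\partial_iH_j\ne0$. For fixed $j$, the open sets $\{\partial_iH_j\neq0\}$ are thus disjoint. They cover the connected set $\mathcal Z$, so $H_j$ depends on a single variable. Appendix C.1 supplies every step.

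### 3.2 Comparison with the Original Proof

Table 1 follows [1, Appendix C.2] in order. That proof works with $r=H^{-1}$ and its Jacobian $K=Dr$.

Table 1: **Steps of the original proof and their counterparts.**

| | Original proof | This proof |
|---|---|---|
| 1 | Recover the images as supports | Same |
| 2 | Define one relabeling per condition and equate them using $\Gamma$ | Same idea, with one relabeling |
| 3 | Introduce diagonal gain matrices and cancel $Dg_0$ to obtain $D_uK=K\widehat D_u$ | Read off one coordinate in a basis |
| 4 | Eliminate the learned gains to obtain $(a_i-a_k)K_{ij}K_{kj}=0$ | Not needed |
| 5 | Pull the dense set back by $r$ and extend $K_{ij}K_{kj}=0$ by continuity | An open set that misses a dense set is empty |
| 6 | Show that $K$ is a scaled permutation matrix at each point | Not needed |
| 7 | Show that the permutation is locally constant | Not needed |
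| 8 | Apply connectedness and integrate | Same, for one scalar function |
| 9 | Invert the scalar maps and the permutation to recover $H$ | Not needed |

The main saving is in rows 4–7, which become the single statement that certain open sets are disjoint. Points where profiles coincide need no separate treatment. The permutation appears only once, at the end, because an injective map cannot ignore a variable.

### 3.3 Partial Diversity

Diversity is used only to make open sets disjoint. Taking unions of those sets gives a block version.

**Proposition 1 (Block identifiability; *informal*).** *If diversity holds only between groups of factors, each group is still identified up to a diffeomorphism of its own variables.*

Appendix B gives the formal statement, and Appendix C.2 proves it.

## 4 Conclusion

Once tangent spaces have aligned the conditions, a learned coordinate inherits the profile of every factor to which it responds. Distinct profiles and a connected domain then leave it exactly one factor.

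**Limitations and future work.** The original proof is already elementary. Our simplification concerns mainly its second part, and the alignment idea is unchanged. Both proofs need exact tangent spaces, so noisy observations would require a different first step.

# Appendix

## A Notation

Hats mark objects of the learned model, including its gains $\hat a_j$ and profiles $\hat{\mathbf a}_j$. The indices $i,k$ refer to true factors, and $j$ to a learned coordinate. An *embedding* is a homeomorphism onto its image whose partial derivatives are linearly independent everywhere. It is *proper* if compact sets have compact preimages.

We use two textbook facts, both also used in [1]. Their justifications are included for completeness.

**(F1)** *If $f$ is a proper embedding and $p$ is a positive density on its domain, then the support of $f_\#p$ is the image of $f$.* Indeed, the image is closed by properness and carries all the mass. Every open set meeting it has a nonempty open preimage, and so has positive mass.

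**(F2)** *If $C^2$ embeddings $f,\hat f$ of open subsets of $\mathbb R^d$ have the same image $M$, then $\hat f^{-1}\circ f$ is a $C^2$ diffeomorphism. Hence, at each point of $M$, the partial derivatives of $f$ and of $\hat f$ are bases of one linear space, the tangent space.* Indeed, by the inverse function theorem, a suitable linear map $P:\mathbb R^n\to\mathbb R^d$ makes $P\circ\hat f$ a $C^2$ diffeomorphism near any given point. The continuous map $\hat f^{-1}\circ f$ then locally equals $(P\circ\hat f)^{-1}\circ P\circ f$, which is $C^2$. The same holds with $f$ and $\hat f$ exchanged.

## B Formal Statements

Theorem 1 is stated in full in Section 3.1.

**Proposition 1 (Full Statement: Block Identifiability).** *Keep the hypotheses of Theorem 1 except Assumption 2. Let $\mathcal B$ be a partition of $\{1,\dots,d\}$ such that $\mathbf a_i\neq\mathbf a_k$ on a dense subset of $\mathcal Z$ whenever $i$ and $k$ lie in different blocks. Then $H=\hat g_u^{-1}\circ g_u$ does not depend on $u$. Moreover, there is a partition $(J_B)_{B\in\mathcal B}$ of the learned coordinates, with $|J_B|=|B|$, such that $H_{J_B}(\mathbf z)=h_B(\mathbf z_B)$ for $C^2$ diffeomorphisms $h_B:\prod_{i\in B}I_i\to\prod_{j\in J_B}\widehat I_j$.*

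## C Proofs

### C.1 Proof of Theorem 1

*Proof.* **Step 1: one relabeling.** By (F1), $g_u$ and $\hat g_u$ have the same image $M_u$. By (F2), $H:=\hat g_0^{-1}\circ g_0$ is a $C^2$ diffeomorphism, and equality of the laws at $u=0$ gives $H_\#p=\hat p$.

Rescaling a basis preserves its span. So in either model, the tangent space at a given latent point is the same for all $u$. The points $g_u(\mathbf z)$ and $\hat g_u(H(\mathbf z))$ coincide when $u=0$, so for every $u$ the tangent space of $M_u$ at both is $\Gamma(\mathbf z)$. Since $\Gamma$ is injective, only one point of $M_u=g_u(\mathcal Z)$ has this tangent space. Hence $g_u=\hat g_u\circ H$.

**Step 2: inherited profiles.** By the chain rule, for every $u$, the number $\partial_iH_j(\mathbf z)$ is the $j$th coordinate of the vector $\partial_ig_u(\mathbf z)$ in the basis $\partial_1\hat g_u(H(\mathbf z)),\dots,\partial_d\hat g_u(H(\mathbf z))$. Passing from condition $0$ to condition $u$ rescales the vector and the basis, which multiplies this coordinate by $a_i(\mathbf z,u)/\hat a_j(H(\mathbf z),u)$. But $\partial_iH_j(\mathbf z)$ does not depend on $u$, so the ratio is $1$ unless the coordinate is zero. That is,

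$$\mathbf a_i=\hat{\mathbf a}_j\circ H\quad\text{on the open set}\quad W_{ij}:=\{\mathbf z\in\mathcal Z:\partial_iH_j(\mathbf z)\ne0\}.\tag{1}$$

**Step 3: a disjoint open cover.** Fix $j$. The sets $W_{1j},\dots,W_{dj}$ cover $\mathcal Z$, because $DH$ has no zero row. They are disjoint: for $i\ne k$, (1) gives $\mathbf a_i=\mathbf a_k$ on the open set $W_{ij}\cap W_{kj}$, which therefore misses the dense set of Assumption 2 and is empty. As $\mathcal Z$ is connected, one of them, say $W_{\pi(j)j}$, equals $\mathcal Z$, and the others are empty.

Since $\mathcal Z$ is convex, this says that $H_j(\mathbf z)=h_j(z_{\pi(j)})$ for a $C^2$ function $h_j$ on $I_{\pi(j)}$ whose derivative never vanishes. Thus $h_j$ is a $C^2$ diffeomorphism onto its image, which is $\widehat I_j$ because $H$ is onto. Finally, $H$ is injective and so cannot ignore any variable. Hence $\pi$ is onto, and is a permutation. ∎

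### C.2 Proof of Proposition 1

*Proof.* Steps 1 and 2 do not use Assumption 2, so they still hold. For fixed $j$, the open sets $\bigcup_{i\in B}W_{ij}$, $B\in\mathcal B$, cover $\mathcal Z$, and they are disjoint by (1) and density. As in Step 3, $H_j$ depends on the variables of exactly one block.

Let $J_B$ collect the indices $j$ assigned to block $B$. The corresponding rows of $DH$ are independent and supported in the columns $B$, so $|J_B|\le|B|$. Both sides sum to $d$ over the blocks, which forces equality. Up to reordering coordinates, $H$ is now a Cartesian product of $C^2$ maps $h_B$. Each is bijective with invertible Jacobian because $H$ is, so each is a $C^2$ diffeomorphism. ∎
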